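# EIGHT OUTPUTS DEFEAT EVERY MINIMISER: SHARP COUNTEREXAMPLES FOR THE STRUCTURED-SVM SURROGATE ON MODULAR METRICS, AND THE HELLY PROPERTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L$ be a modular metric on a finite set of outputs. A *witness* against the structured-SVM surrogate is a fully supported distribution with one Bayes output, together with a minimiser of the surrogate risk whose top scores all avoid that output. Witnesses are known on six outputs. In the known examples, however, some other minimiser gives the Bayes output a top score. We call a witness *total* if no minimiser does.

We prove that a total witness exists exactly when the graph of $L$ is not bipartite Helly. In that case there is an open set of distributions on which the minimiser is unique up to an additive constant and is decoded wrongly. The least number of outputs is exactly six for a witness, seven for a witness at the minimiser of least norm, and eight for a total witness. We also determine the worst ratio of predicted risk to Bayes risk in a witness, with ties broken favourably. Its supremum is $4/3$ on six outputs, $3/2$ on seven, and $2$ on any larger number. The value $2$ is approached by total witnesses, on metrics with unequal edge lengths.

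## 1. INTRODUCTION

1.1. **The surrogate and its decoder.** Fix a set $\mathcal Y$ of $k\ge2$ outputs and a metric $L$ on it. For scores $v\in\mathbb R^{\mathcal Y}$ and a distribution $q\in\Delta_{\mathcal Y}$ put

$$S_M(v,y)=\max_{y'}\{L(y,y')+v_{y'}-v_y\},\qquad R_q(v)=\sum_y q_yS_M(v,y),\qquad \ell_q(z)=\sum_y q_yL(z,y).$$

Let $V^*(q)$ and $H_M(q)$ be the set of minimisers and the minimum of $R_q$. Let $B(q)$ and $H_L(q)$ be those of $\ell_q$; the members of $B(q)$ are the *Bayes outputs*. The structured SVM predicts an element of $\arg\max v$. It is Fisher consistent if $\arg\max v\subseteq B(q)$ whenever $v\in V^*(q)$.

Write $I(x,y)=\{z:L(x,z)+L(z,y)=L(x,y)\}$. A *median* of three outputs is a point of all three of their intervals. The metric is *modular* if every triple has a median, and *median* if every triple has exactly one.

Nowak-Vila, Rudi and Bach [3] proved that consistency forces modularity. Fei and Luo [2] refuted the converse. They asked for the least size $k^*$ of a counterexample with full support, one Bayes output and disjoint argmax, and their results give $5\le k^*\le8$. The paper [1] proves $k^*\le6$ using $K_{3,3}$, and obtains equality conditionally on an enumeration of five-point metrics.

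1.2. **Three grades of failure.** These counterexamples depend on the choice of a minimiser. In the complete bipartite examples of [1], the zero vector is also a minimiser. In the cube example of [2], so is the vector $-L(y,\cdot)$ of the Bayes output $y$. They leave open whether a better choice among the minimisers avoids the failure.

**Definition 1.1.** A *witness* is a triple $(L,q,v)$ in which $L$ is modular, $q$ has full support, $B(q)$ is a singleton, $v\in V^*(q)$, and $\arg\max v$ misses $B(q)$. It is

- a *ridge witness* if $v$ has least Euclidean norm in $V^*(q)$;
- a *total witness* if $\arg\max v'$ misses $B(q)$ for every $v'\in V^*(q)$.

Its *ratio* is $\min\{\ell_q(z):z\in\arg\max v\}/H_L(q)$.

The first notion is that of [1], with real data allowed. The second concerns the minimiser selected by a sufficiently small penalty $\lambda\|v\|^2$; see [10].

1.3. **Results.** The *graph* $G$ of a modular metric joins $x\ne y$ when $I(x,y)=\{x,y\}$. Let $d$ be its unweighted distance. We call $L$ *Helly* if it is modular and every set of outputs pairwise at $d$-distance $2$ has a common neighbour in $G$. The graphs arising in this way are the bipartite Helly graphs of [6, 7].

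Our main result is that a modular metric carries a total witness if and only if it is not Helly (Theorem 4.3). A version holds for all finite metrics and all decoders that ignore additive constants. Some such decoder reads at least one minimiser correctly at every distribution if and only if $L$ is Helly (Theorem 4.4).

Theorem 5.1 then settles every cardinality. The table gives the supremum of the ratio, or records that no witness of the grade exists.

| | $k\le5$ | $k=6$ | $k=7$ | each $k\ge8$ |
|---|---|---|---|---|
| witnesses | none | $4/3$ | $3/2$ | $2$ |
| ridge witnesses | none | none | $4/3$ | $2$ |
| total witnesses | none | none | none | $2$ |

For comparison, the main witness of [1] has ratio $7/6$ and is neither ridge nor total. The first row also gives $k^*=6$ unconditionally. Among median metrics all three thresholds equal $8$, which answers the question in §7.2 of [1].

1.4. **What is not claimed.** Helly metrics need not be consistent: $K_{3,3}$ is Helly. The positive statement is that some minimiser has a Bayes output among its maximisers, possibly in a tie. Our classification of ridge witnesses on metrics of arbitrary size is restricted to generic distributions. The table has no such restriction.

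1.5. **Related work.** The polyhedron in §2 comes from [3, Proposition B.1], and its bounded faces form the tight span of $L$ [9]. Self-coupling certificates are used throughout [1, 2]. Our cube certificate extends the one in [2] by one pair and uses unequal edge lengths.

The description of modular metrics by their graphs is due to Bandelt [4]. Counting the edges in one class, as we do in Proposition 3.1, follows the orbit decompositions used by Karzanov [5].

The closest graph-theoretic work is by Bénéteau, Chalopin, Chepoi and Vaxès [8]. They prove that the graphs with the double-pairing property, which in our notation says $H_M=2H_L$, form a proper subclass of the bipartite Helly graphs. Our positive result covers the whole class, including the distributions at which $H_M<2H_L$.

## 2. PRELIMINARIES

2.1. **The polyhedron.** In this subsection $L$ is any finite metric, and $L_y=L(y,\cdot)$. Put

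$$\sigma_a(i,j)=a_i+a_j-L(i,j),\qquad P_L=\{a\in\mathbb R^{\mathcal Y}:\sigma_a(i,j)\ge0\text{ for all }i,j\}.$$

The case $i=j$ gives $a\ge0$. A pair is *tight* if its slack $\sigma_a$ is zero. The tight pairs form the *tight graph* of $a$, in which loops are allowed. A point is *optimal for $q$* if it minimises $q\cdot a$ on $P_L$. We use three standard facts of linear programming.

**(P1)** A point of $P_L$ is optimal for $q$ if and only if its tight pairs support a *self-coupling* $\Pi$, that is, a nonnegative matrix with both marginals $q$. Every optimal point is then tight on the support of $\Pi$. For any self-coupling,

$$2\ell_q(z)=\sum_{i,j}\Pi_{ij}\big(L(z,i)+L(z,j)\big).\tag{1}$$

**(P2)** A point of $P_L$ is a vertex if and only if each component of its tight graph contains an odd cycle or a loop. In particular every output then has a tight partner.

Each $L_y$ is a vertex with connected tight graph, and $q\cdot L_y=\ell_q(y)$. We call these vertices *embedded*. If $a$ is a vertex and $L_y\le a$, tight partners force $L_y=a$. Since $a_y=0$ implies $L_y\le a$, the other vertices are positive and have no loops.

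**(P3)** Every $q$ has an optimal vertex. At full support the optimal set is the convex hull of the optimal vertices.

Call $q$ *generic* if it has full support and $q\cdot a$ takes distinct values at distinct vertices. It then has one optimal point and one Bayes output. Let $U_a$ be the set of generic distributions for which the vertex $a$ is optimal. The normal cone at $a$ is full-dimensional. Hence $U_a$ is nonempty, open, and dense among all distributions for which $a$ is optimal.

**Lemma 2.1** (minimisers). *For $a\in P_L$ let*

$$V(a)=\{u-a:\ |u_i-u_j|\le\sigma_a(i,j)\text{ for all }i,j\}.$$

*Then $H_M(q)=2\min_{a\in P_L}q\cdot a\le2H_L(q)$, and $V^*(q)$ is the union of the sets $V(a)$ over the points $a$ optimal for $q$. Distinct vertices have disjoint sets $V(a)$.*

*Proof.* Substituting $v=u-a$ shows that $V(a)=\{v:S_M(v,\cdot)\le2a\}$, and this set contains $-a$. Conversely, every $v$ satisfies $S_M(v,i)+S_M(v,j)\ge2L(i,j)$, so $\frac12S_M(v,\cdot)\in P_L$. These two facts give the first assertions. If $a$ is a vertex and $v\in V(a)$, the same inequality at tight pairs gives $S_M(v,\cdot)=2a$. So $v$ determines $a$. □

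In the definition of $V(a)$, the vector $u$ is constant on each component of the tight graph. If that graph is connected, then $V(a)=-a+\mathbb R\mathbf 1$.

**Lemma 2.2** (locating the Bayes output). *Let $a$ be a vertex, and let $X$ be a set of at least two outputs whose distinct pairs are all tight. Suppose $M=\bigcap_{i\ne j\in X}I(i,j)$ is nonempty. Then the uniform distribution on $X$ has Bayes set $M$. It lies in the closure of $U_a$, and every $q$ close enough to it has $B(q)\subseteq M$.*

*Proof.* Take $\Pi$ uniform on the ordered pairs of distinct elements of $X$. By (1), the Bayes set is $M$. By (P1), $a$ is optimal. Now use (P3) and continuity. □

2.2. **The graph of a modular metric.** The next two lemmas are known ([4], see also [5, §2]; and [6]). We prove them in the form needed here.

Give each edge of $G$ its $L$-length. A path is *geodesic* if its length is the $L$-distance between its ends. Repeated subdivision shows that $I(x,y)$ is the union of the geodesic paths from $x$ to $y$.

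**Lemma 2.3.** *Let $L$ be modular.*

(i) *All geodesic paths from $x$ to $y$ have the same multiset of edge lengths. For a function $\theta\ge0$, we may therefore define $L^\theta(x,y)$ as the sum of $\theta$ over this multiset.*

(ii) *If $m$ is a median of $x,y,z$, then*
$$L^\theta(z,x)+L^\theta(z,y)-L^\theta(x,y)=2L^\theta(z,m).\tag{2}$$

(iii) *The graph $G$ is bipartite, $d=L^1$, and $d$ has the same intervals as $L$.*

(iv) *Opposite edges of a $4$-cycle have equal length. In a complete bipartite subgraph with both sides of size at least $3$, all edges have equal length.*

*Proof.* (i) If $xt$ is an edge and $p$ is any output, a median of $x,t,p$ is $x$ or $t$. Thus

$$|L(p,x)-L(p,t)|=L(x,t).\tag{3}$$

Induct on $L(x,y)$. It suffices to compare paths starting with distinct edges $xs$ and $xt$, of lengths $\alpha$ and $\beta$. Since $t\notin I(x,s)$, (3) gives $L(s,t)=\alpha+\beta$. A median $m$ of $s,t,y$ therefore has $L(s,m)=\beta$ and $L(t,m)=\alpha$.

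Let $p\in I(s,m)$ and $\gamma=L(s,p)$. Then $L(p,x)=\alpha+\gamma$ and $L(p,t)=\alpha+\beta-\gamma$, so (3) forces $\gamma\in\{0,\beta\}$. Hence $sm$ is an edge, and likewise $tm$. By induction, both multisets consist of $\alpha$, $\beta$ and the multiset from $m$ to $y$.

(ii) By (i), $L^\theta$ is additive along intervals. Split all three terms at $m$.

(iii) By (2), $L^1$ satisfies the triangle inequality. It equals $1$ on edges and is realised by paths, so it is $d$. Equation (2) also shows that the intervals agree, and that $d(z,x)+d(z,y)\equiv d(x,y)\pmod 2$.

(iv) By (iii), every two-edge path in the cycle is geodesic. Comparing the two routes across each diagonal gives the first claim. In the complete bipartite subgraph, disjoint edges are opposite in a $4$-cycle, and two incident edges are both disjoint from a third. □

We will often use the following consequence of (iii).

**(N)** Given three or more outputs pairwise at $d$-distance $2$, the points lying in all their pairwise intervals are exactly their common neighbours.

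**Lemma 2.4** (rounding). *Let $L$ be Helly. Let $r\in\mathbb Z^{\mathcal Y}$ be such that $r_i+r_j-d(i,j)$ is even and nonnegative for all $i,j$. Then $d(z,\cdot)\le r$ for some output $z$.*

*Proof.* We first prove a claim. If $T\neq\emptyset$ and $z\notin I(i,j)$ for all $i,j\in T$, then some neighbour of $z$ lies in every $I(z,i)$, $i\in T$.

Induct on $\max_{i\in T}d(z,i)$, for all $z$ and $T$ at once. Let $N_i$ be the set of neighbours of $z$ in $I(z,i)$. A median of $z,i,j$ differs from $z$, so $N_i\cap N_j\ne\emptyset$. If some $i\in T$ is adjacent to $z$, then $N_i=\{i\}$ and we are done.

Suppose $d(z,i)\ge3$. The members of $N_i$ are at distance $d(z,i)-1\ge2$ from $i$, and at distance at most $2$ from one another. By induction, some neighbour $i'$ of $i$ is closer to all of them. Then $i'\in I(z,i)$ and $N_{i'}=N_i$. Repeating this, we replace each $i\in T$ by an output at distance $2$ from $z$ without changing $N_i$. These outputs and $z$ form a set pairwise at distance $2$. A common neighbour proves the claim.

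Now choose $z$ minimising $\mu=\max_i(d(z,i)-r_i)$. The numbers $d(z,i)-r_i$ all have the same parity. If $\mu>0$, the set $T$ on which the maximum is attained satisfies the hypothesis of the claim. Moving to the resulting neighbour lowers $\mu$, a contradiction. □

## 3. HELLY METRICS: SOME MINIMISER SUCCEEDS

A *large biclique* is an unordered pair $A_0,A_1$ of sets, each of size at least $3$ and each equal to the set of common neighbours of the other. Every $K_{3,3}$ in $G$ extends to one. By Lemma 2.3(iv), its edges have a common length $w$.

**Proposition 3.1** (centres). *Let $L$ be Helly and let $a$ be a non-embedded vertex of $P_L$. There are a large biclique $A_0,A_1$ with edge length $w$, and a partition $\mathcal Y=Y_0\sqcup Y_1$ with $A_s\subseteq Y_s$, such that the following hold.*

(i) *For $x\in A_s$ we have $L(x,i)=a_i$ on $Y_{1-s}$ and $L(x,i)=a_i\pm w$ on $Y_s$. For each $i\in Y_s$, both signs occur as $x$ ranges over $A_s$.*

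(ii) *We have $a\ge w$, with equality exactly on $A_0\cup A_1$. The components of the tight graph are $Y_0$ and $Y_1$. The least slack between them is $w$.*

(iii) *For every output $z$ there is $x\in A_0\cup A_1$ such that $L(x,i)+L(x,j)\le L(z,i)+L(z,j)$ for all tight pairs $i,j$.*

*Each large biclique arises from exactly one vertex, which we call its* centre.

*Proof.* *Step 1: unit lengths.* Let $c$ be a non-embedded vertex of $P_d$. On an odd tight cycle through $i$, the number $2c_i$ is an alternating sum of distances. This sum is even because $G$ is bipartite. By (P2), $c$ is therefore a vector of positive integers.

Fix an output $o$ and let $Y_s=\{i:c_i+d(o,i)\equiv s \pmod 2\}$. Slacks are even within a class and odd between classes. If one class were empty, Lemma 2.4 would give $d(z,\cdot)\le c$, making $c$ embedded. So both classes are nonempty, and each contains an odd tight cycle. Put $A_s=\{x\in Y_s:c_x=1\}$. We claim that

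$$x\in A_s\iff d(x,\cdot)\le c+\mathbf 1_{Y_s}.\tag{4}$$

If $x\in A_s$, the bound follows from $d(x,i)=c_i+1-\sigma_c(x,i)$. Conversely, given the bound, a tight partner $j$ of $x$ satisfies $1\le c_x=d(x,j)-c_j\le\mathbf 1_{Y_s}(j)$. So $c_x=1$ and $j,x\in Y_s$.

Let $x\in A_s$ and let $i,j$ be tight. Then $d(x,i)\ge c_i+c_j-d(x,j)$. Together with (4) and parity, this gives $d(x,i)=c_i$ on $Y_{1-s}$ and $d(x,i)=c_i\pm1$ on $Y_s$. Next we show:

$$\text{if $S\subseteq Y_s$ contains no tight pair, some $x\in A_s$ has $d(x,\cdot)=c-1$ on $S$.}\tag{5}$$

Indeed, slacks within $S$ are at least $2$, and slacks between classes are odd. So $r=c+\mathbf 1_{Y_s}-2\cdot\mathbf 1_S$ satisfies the hypothesis of Lemma 2.4. The resulting output is in $A_s$ by (4).

Apply (5) to $\{i\}$, and then to a tight partner of $i$. This shows that both signs occur at $i$. Hence the sets $\{i\in Y_s:d(x,i)=c_i-1\}$, for $x\in A_s$, cover $Y_s$. None contains a tight pair, by the triangle inequality. As $Y_s$ contains an odd tight cycle, $|A_s|\ge3$.

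The distance formulas show that $A_0$ is completely joined to $A_1$. They also show that any common neighbour of $A_{1-s}$ satisfies the bound in (4). So $A_0,A_1$ is a large biclique.

*Step 2: arbitrary lengths.* Let $w$ be the $L$-length of its edges. Given $i\in Y_s$, choose $b\in A_s$ with $d(b,i)=c_i-1$. Then $b\in I(x,i)$ for every $x\in A_{1-s}$. Therefore, for every $\theta\ge0$,

$$c_i^\theta:=L^\theta(x,i)=L^\theta(b,i)+\theta(w)\tag{6}$$

does not depend on $x\in A_{1-s}$. Additivity gives $L^\theta(b',i)=c^\theta_i\pm\theta(w)$ for all $b'\in A_s$, with the same sign as for $d$. Let $a=c^\theta$ for $\theta(t)=t$. Then (i) holds.

For $i,j\in Y_s$ and $x\in A_{1-s}$ we have $\sigma_a(i,j)=L(x,i)+L(x,j)-L(i,j)\ge0$. This vanishes exactly when $x\in I(i,j)$, that is, when $\sigma_c(i,j)=0$. For $i\in Y_s$ and $j\in Y_{1-s}$, the route through $b$ gives $L(i,j)\le a_i-w+a_j$, with equality between $A_0$ and $A_1$. Thus $a\in P_L$ has the same tight graph as $c$.

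By (6), $a\ge w$, with equality exactly on the biclique. Distinct members of $A_s$ are tight, and each $i\in Y_s$ is tight with a member of $A_s$ that has the plus sign at $i$. This proves (ii).

The vectors $d(y,\cdot)$ and $L_y$ also have the same tight graph. So every vertex of $P_d$ yields a vertex of $P_L$, and by (P1) the two are optimal for the same distributions. Every vertex $a'$ of $P_L$ arises in this way: take a vertex of $P_d$ optimal for some $q\in U_{a'}$.

*Step 3: proof of (iii).* Let $\theta$ be the indicator of $\{w\}$ and put $h=L^\theta$. Then $h$ is integer-valued and $L\ge wh$. Set $\delta_i=h(z,i)-c_i^\theta$. For a tight pair $i,j$ we have $c^\theta_i+c^\theta_j=h(i,j)$. So if $m$ is a median of $z,i,j$, then (2) gives

$$\delta_i+\delta_j=2h(z,m)\ge0.\tag{7}$$

Fix $x_0\in A_0$. By (2), $h(z,i)\equiv h(z,x_0)+h(x_0,i)\pmod 2$. Moreover $h(x_0,i)-c_i^\theta$ is odd on $Y_0$ and zero on $Y_1$. Hence $\delta$ is odd throughout one class $Y_s$.

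By (7), the set $S=\{i\in Y_s:\delta_i<0\}$ contains no tight pair. Take $x\in A_s$ from (5). There are three kinds of tight pair.

- If $i,j\in Y_{1-s}$, then $L(x,i)+L(x,j)=L(i,j)$.
- If $i\in S$, then $L(x,i)+L(x,j)\le(a_i-w)+(a_j+w)=L(i,j)$.
- If $i,j\in Y_s\setminus S$, then $\delta_i,\delta_j\ge1$, so $L(z,m)\ge w$ by (7). Hence
$$L(z,i)+L(z,j)\ge L(i,j)+2w\ge L(x,i)+L(x,j).$$

With the triangle inequality in the first two cases, this proves (iii).

*Step 4: the correspondence.* By (i), $a_i=\max_{x\in A_0\cup A_1}L(x,i)-w$. So the biclique determines $a$.

Now let $A_0',A_1'$ be any large biclique, with edge length $w'$, and let $q$ be uniform on it. Some self-coupling of $q$ is positive exactly on the pairs of distinct outputs in a common side. The vector equal to $w'$ on the biclique and to $\max L$ elsewhere lies in $P_L$ and is tight on these pairs. By (P1), an optimal vertex $a$ is tight on them too, so $a=w'$ on the biclique.

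If $a=L_z$, then by (N) $z$ would be adjacent to both sides, which is impossible. So $a$ has a biclique $A_0,A_1$ as above, and $A_0'$ lies in one class $Y_s$. By (i) and (N), $A_{1-s}\subseteq A_1'$, whence $w=w'$. By (ii), $A_0'\cup A_1'\subseteq A_0\cup A_1$, and maximality gives equality. □

Let $m_s$ be the mean of the centre $a$ over $Y_s$. Call the biclique *balanced* if $m_0=m_1$.

**Corollary 3.2.** *Let $L$ be Helly and let $a$ be the centre of $A_0,A_1$.*

(i) *$V(a)=\{-a+t_0\mathbf 1_{Y_0}+t_1\mathbf 1_{Y_1}:|t_0-t_1|\le w\}$. The argmax of such a vector is $A_s$ if $t_s>t_{1-s}$, and $A_0\cup A_1$ if $t_0=t_1$.*

(ii) *For the element of least norm in $V(a)$, the numbers $t_0-t_1$ and $m_0-m_1$ have the same sign.*

(iii) *Whenever $a$ is optimal for $q$, the set $A_0\cup A_1$ contains a Bayes output.*

(iv) *For each $s$, there are $q\in U_a$ arbitrarily close to the uniform distribution on $A_s$ whose Bayes output lies in $A_{1-s}$.*

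*Proof.* Part (i) follows from Proposition 3.1(ii). Up to a constant, the squared norm is $\sum_s|Y_s|(t_s-m_s)^2$. At its minimum, $t_0-t_1$ is $m_0-m_1$ clipped to $[-w,w]$, which gives (ii). For (iii), apply Proposition 3.1(iii) to a Bayes output $z$ and sum using (P1) and (1). Part (iv) is Lemma 2.2 with $X=A_s$, using (N). □

## 4. THE OTHER METRICS: EVERY MINIMISER FAILS

**Lemma 4.1** (extension). *Let $L$ be any finite metric and $X\subseteq\mathcal Y$. Let $a\in\mathbb R^X$ have nonnegative slacks and a connected tight graph containing a triangle. Suppose no output $z$ has $L_z\le a$ on $X$. Then $a$ extends to a non-embedded vertex of $P_L$ with connected tight graph.*

*Proof.* Add the other outputs one at a time. Set $a_z=\max_i(L(z,i)-a_i)$, the maximum being over the outputs already treated. By hypothesis $a_z>0$. So the slacks stay nonnegative, and $z$ is tight with an earlier output. The result is a vertex by (P2), and the hypothesis excludes $a=L_z$. □

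**Proposition 4.2.** *Let $L$ be modular and not Helly. Then $k\ge8$, and $G$ is the $3$-cube if $k=8$. Moreover, some non-embedded vertex $a$ has connected tight graph, and $(L,q,-a)$ is a total witness for all $q$ in a nonempty open subset of $U_a$.*

*Proof.* Choose an inclusion-minimal set $\{x_0,\dots,x_n\}$ of outputs, pairwise at $d$-distance $2$, with no common neighbour. By modularity and (N), $n\ge3$. For each $i$ let $y_i$ be adjacent to all $x_j$ with $j\ne i$. It is not adjacent to $x_i$. The $y_i$ are thus distinct, and they lie in the colour class opposite to the $x_i$. So $k\ge2n+2\ge8$. If $k=8$, then $G$ is $K_{4,4}$ minus a perfect matching, which is the cube.

Put $r_i=L(y_0,x_i)$ for $i\ge1$, numbered so that $r_1$ is smallest, and put $D=L(y_0,x_0)$. Since $d(y_0,x_0)=3$, for distinct $i,j\ge1$ we have

$$L(x_i,x_j)=r_i+r_j,\qquad L(x_0,x_i)=D-r_i.$$

The triangle inequality for $x_1,x_0,x_2$ gives $D\ge r_1+r_2\ge2r_1$. Define

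$$a_{x_i}=r_i\quad(i\ge1),\qquad a_{x_0}=D-2r_1.$$

All slacks are nonnegative. The outputs $x_1,\dots,x_n$ are pairwise tight, and $x_0$ is tight with $x_1$.

Let $M=\bigcap_{1\le i<j\le n}I(x_i,x_j)$, which contains $y_0$. Each $z\in M$ has $L(z,x_i)=r_i$ for $i\ge1$, and by (N) it is adjacent to $x_1,\dots,x_n$. It is then not adjacent to $x_0$. So $d(z,x_0)=3$, $x_1\in I(z,x_0)$, and

$$L(z,x_0)=D>a_{x_0}\qquad(z\in M).\tag{8}$$

An output with $L_z\le a$ on all the $x_i$ would lie in $M$ and contradict (8). So Lemma 4.1 extends $a$ to a vertex with connected tight graph. For $z\in M$, (8) gives

$$a_z\ge D-a_{x_0}=2r_1>a_{x_1}.$$

Thus $\arg\max(-a)$ misses $M$. Lemma 2.2 with $X=\{x_1,\dots,x_n\}$ gives a nonempty open set of $q\in U_a$ with $B(q)\subseteq M$. On this set $V^*(q)=-a+\mathbb R\mathbf 1$. □

**Theorem 4.3** (classification). *Let $L$ be a finite modular metric.*

(a) *If $L$ is Helly, then at every $q\in\Delta_{\mathcal Y}$ some $v\in V^*(q)$ has a Bayes output among its maximisers. Otherwise there are a vector $v$ and a nonempty open set of distributions on which $V^*(q)=v+\mathbb R\mathbf 1$ and $(L,q,v)$ is a total witness. In particular, $L$ carries a total witness if and only if it is not Helly.*

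(b) *$L$ carries a witness if and only if it is not Helly or $G$ contains $K_{3,3}$.*

(c) *$L$ carries a ridge witness at a generic distribution if and only if it is not Helly or has an unbalanced large biclique.*

*Proof.* If $L$ is not Helly, Proposition 4.2 gives all three parts; for (c), shift $v$ to have mean zero. Let $L$ be Helly.

(a) Take an optimal vertex $a$ and put $v=-a$. If $a=L_y$, then $y$ is Bayes and $\arg\max v=\{y\}$. Otherwise apply Corollary 3.2(i) and (iii).

(b) Without a $K_{3,3}$, all vertices are embedded. If $q$ has full support and $B(q)=\{y\}$, then $L_y$ is the only optimal point, and every minimiser has argmax $\{y\}$. If there is a $K_{3,3}$, Corollary 3.2(i) and (iv) give a witness.

(c) A generic $q$ has $V^*(q)=V(a)$ for a single vertex $a$. An embedded $a$ gives no witness. At a balanced centre, the least-norm minimiser has argmax $A_0\cup A_1$, which contains the Bayes output. If $m_s>m_{1-s}$, it has argmax $A_s$, and Corollary 3.2(iv) gives a ridge witness. □

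By a *decoder* we mean any map $\psi:\mathbb R^{\mathcal Y}\to\mathcal Y$ that is invariant under adding constants.

**Theorem 4.4** (arbitrary decoders). *Let $L$ be any finite metric. If $L$ is Helly, some decoder satisfies $\psi(V^*(q))\cap B(q)\ne\emptyset$ for every $q$. Otherwise every decoder has $\psi(V^*(q))\cap B(q)=\emptyset$ on a nonempty open set of distributions.*

*Proof.* Let $L$ be Helly. We let $\psi$ choose a maximiser. On the set $V(a)$ of a centre, let the choice depend on $t_0-t_1$ in such a way that every element of $A_0\cup A_1$ is chosen somewhere. This is possible by Corollary 3.2(i), and these sets are disjoint by Lemma 2.1. Elsewhere break ties in a fixed order. Every $q$ has an optimal vertex. If it is embedded, its set $V(a)$ is decoded correctly. If it is a centre, Corollary 3.2(iii) applies.

If $L$ is not Helly, there is a non-embedded vertex $a$ with connected tight graph. For modular $L$ this is Proposition 4.2. Otherwise take a triple with no median, solve $a_i+a_j=L(i,j)$ on its three pairs, and apply Lemma 4.1.

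Put $z=\psi(-a)$. The tight equations determine $a$, and $a\ne L_z$. So some tight pair $i\ne j$ has $z\notin I(i,j)$. Lemma 2.2 with $X=\{i,j\}$ gives a nonempty open set of $q\in U_a$ with $z\notin B(q)$. There every minimiser is decoded to $z$. □

*Remark* 4.5 (approximate minimisers). At a total witness with Bayes output $y$, there is $\varepsilon>0$ such that $y\notin\arg\max v$ whenever $R_q(v)<H_M(q)+\varepsilon$. Indeed, on the closed set $\{v:v_y=\max v=0\}$ we have $R_q(v)\ge\sum_iq_i|v_i|$. So $R_q$ attains its minimum on this set, and that minimum exceeds $H_M(q)$. Any sequence of scores whose surrogate risk tends to the optimum therefore eventually predicts wrongly.

## 5. SIX, SEVEN AND EIGHT OUTPUTS

**Theorem 5.1.** *The entries of the table in §1.3 are exact. In particular, the least numbers of outputs for a witness, a ridge witness and a total witness are $6$, $7$ and $8$. Moreover:*

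(a) *on six outputs, only the multiples of the metric of $K_{3,3}$ carry a witness;*

(b) *on seven outputs, a modular metric carries a ridge witness exactly when $G$ contains $K_{3,3}$ and is not $K_{3,4}$;*

(c) *on eight outputs, the metrics carrying a total witness are exactly the weighted Hamming metrics on $\{0,1\}^3$;*

(d) *among median metrics, all three least numbers are $8$.*

We first describe all small witnesses, including those at non-generic distributions, and then give the extremal examples.

**Lemma 5.2.** *Let $(L,q,v)$ be a witness with $k\le7$. Then $L$ is Helly and has exactly one large biclique, whose centre is optimal for $q$. The set $\arg\max v$ is one side of the biclique. If that side has $n$ elements, the ratio is at most $2-2/n$.*

*Proof.* The metric is Helly by Proposition 4.2, and it has a large biclique by Theorem 4.3(b). Each side of a large biclique determines the other. Two large bicliques would thus put two distinct sets of size at least $3$ in each colour class, forcing $k\ge8$. Let $a$ be the unique centre and let $B(q)=\{y\}$.

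By Lemma 2.1 and (P3), $v\in V(a')$ for an optimal point $a'=\tau a+(1-\tau)L_y$ with $0\le\tau\le1$. As $y\notin\arg\max v$, we have $\tau>0$, and $a$ is optimal. By Corollary 3.2(iii), we may assume $y\in A_0$.

Pairs tight for both $a$ and $L_y$ are tight for $a'$. They connect $Y_1$, since $a=L_y$ there. They also connect $Y_0$, as follows.

- If $L(y,i)=a_i+w$, the pair $y,i$ is tight for both. This covers every $i\in A_0\setminus\{y\}$.
- If $L(y,i)=a_i-w$, choose $x\in A_0$ with $L(x,i)=a_i+w$. Then $x\ne y$, and the pair $x,i$ is tight for both.

So $v+a'$ is constant on each class. On $Y_0$, the vector $a'$ is smallest at $y$, so no maximiser of $v$ lies in $Y_0$. On $Y_1$ it is smallest exactly on $A_1$. Hence $\arg\max v=A_1$.

By Proposition 3.1(i), the mean of $L(x,i)$ over $x\in A_1$ is at most $a_i+(1-2/n)w\le(2-2/n)a_i$ for every $i$. So some $x\in A_1$ has

$$\ell_q(x)\le(2-2/n)\,q\cdot a\le(2-2/n)H_L(q).\qquad\square$$

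Complete bipartite graphs are modular [2], and weighted Hamming cubes are median. Attaching a pendant edge preserves either property.

**Proposition 5.3** (ratio near $2$). *For each $k\ge8$ there are total witnesses on median metrics with $k$ outputs whose ratio is arbitrarily close to $2$. In them the minimiser is unique up to a constant and has a single maximiser.*

*Proof.* Fix integers $m\ge1$ and $N\ge2$. Give the three coordinates of $\{0,1\}^3$ the lengths $m+1,m+1,m$, and take the following data.

| output | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $(2N+14)\,q$ | $2$ | $1$ | $1$ | $N+2$ | $1$ | $N+2$ | $4$ | $1$ |
| $a$ | $m+2$ | $2m+2$ | $2m+1$ | $m+1$ | $2m+1$ | $m+1$ | $m$ | $2m$ |

The four antipodal pairs are tight. So are the three pairs joining $110$ to $000$, $011$ and $101$, and the pair $\{011,101\}$. The other slacks are nonnegative:

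- for the two remaining pairs of even outputs, $2m+1\le2m+3$;
- for pairs of odd outputs, $L\le2m+2\le4m+1$;
- for adjacent pairs, $L\le m+1\le3m$.

Put weight $N$ on $\{011,101\}$ and weight $1$ on the other seven listed tight pairs, in both directions. After normalisation this is a self-coupling of $q$. Its support is connected, spans the cube and contains a triangle. By (P1), $a$ is the only optimal point. So $V^*(q)=-a+\mathbb R\mathbf 1$, and the only maximiser is $110$.

In the three coordinates, the value $1$ has weights $N+8$, $N+8$ and $2N+6$. The value $0$ has weights $N+6$, $N+6$ and $8$. Hence $B(q)=\{111\}$, and the ratio is

$$\frac{(m+1)(2N+12)+m(2N+6)}{(m+1)(2N+12)+8m}.$$

It tends to $2-1/(m+1)$ as $N\to\infty$. Now let $m\to\infty$.

For $k>8$, attach $k-8$ new outputs $p$ to $111$ by unit edges and set $a_p=2m+1$. The slacks remain nonnegative, and each pair $\{p,000\}$ is tight. Give these pairs weight $1$, and let $q$ be the normalised marginal. The unnormalised risks of the cube vertices all change by the same constant, independent of $N$. Also $\ell_q(p)-\ell_q(111)=1-2q_p>0$. So the argument and the limit are unchanged. □

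*Proof of Theorem 5.1.* If $z\in\arg\max v$, then $L(z,i)\le S_M(v,i)$ for all $i$. Thus $\ell_q(z)\le H_M(q)\le2H_L(q)$, and no ratio exceeds $2$. Proposition 5.3, with $v$ shifted to mean zero, now gives the last column.

There is no total witness for $k\le7$, by Proposition 4.2 and Theorem 4.3(a). There is no witness for $k\le5$, by Lemma 5.2.

Let $k\in\{6,7\}$ and suppose $G$ has a large biclique. Take $q$ from Corollary 3.2(iv), tending to the uniform distribution on a side $A_s$ of size $n$. Take a minimiser with argmax $A_s$. The risks of the members of $A_s$ tend to $2w(n-1)/n$, and $H_L(q)$ tends to $w$. So the bound in Lemma 5.2 is the exact supremum for that side. Since $n\le k-3$, the graphs $K_{3,3}$ and $K_{3,4}$ give the first row. Part (a) follows from Lemma 2.3(iv).

If the biclique covers $\mathcal Y$, its centre is constant. By Lemma 5.2, the zero vector is then a minimiser at every witness distribution, so there is no ridge witness. Otherwise $k=7$, both sides have size $3$, and the centre exceeds $w$ at exactly one output. The biclique is then unbalanced. The least-norm minimisers favour one fixed side $A_s$, so the preceding limit gives ridge witnesses with supremum $4/3$. This case occurs for $K_{3,3}$ with a pendant edge. That proves (b) and the second row.

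For (c), a non-Helly modular metric on eight outputs has the cube as its graph. By Lemma 2.3(iv), it is a weighted Hamming metric. Conversely, the four even vertices of the cube have no common neighbour, so Theorem 4.3(a) applies.

For (d), the graph of a median metric contains no $K_{3,3}$, by (N). So Lemma 5.2 excludes $k\le7$, and Proposition 5.3 supplies $k=8$. □

## 6. WHAT REMAINS

6.1. **Unit lengths.** Proposition 5.3 uses unequal edge lengths. We have not determined the supremum of the ratio over unweighted modular graphs with a given number $k\ge8$ of vertices.

6.2. **Ties outside the modular class.** Theorem 4.4 treats all metrics, but its decoders return a single output. One can ask only that some minimiser have a Bayes output among its maximisers. Theorem 4.3(a) decides this for modular metrics. The three-point equilateral metric has the property without being modular, and we do not have a classification of all such metrics.

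## 7. VERIFICATION

Unlike the certificates of [1], the results here have not been formalised. No proof relies on a computer search or on the enumeration in [1]. The numerical data in Proposition 5.3 can be checked by hand from the stated coupling.

## REFERENCES

[1] Korea Superintelligence Labs, *Six outputs suffice: unique-Bayes counterexamples to Fisher consistency of the structured-SVM surrogate on modular metrics*, preprint, 2026.

[2] J. Fei and J. Luo, *Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification*, arXiv:2608.27203, 2026.

[3] A. Nowak-Vila, A. Rudi and F. Bach, *On the consistency of max-margin losses*, AISTATS 2022, PMLR **151**, 4612–4633; arXiv:2105.15069.

[4] H.-J. Bandelt, *Networks with Condorcet solutions*, European Journal of Operational Research **20** (1985), 314–326.

[5] A. V. Karzanov, *How to uncross some modular metrics*, arXiv:math/0004090, 2000.

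[6] H.-J. Bandelt, A. Dählmann and H. Schütte, *Absolute retracts of bipartite graphs*, Discrete Applied Mathematics **16** (1987), 191–215.

[7] H.-J. Bandelt and V. Chepoi, *Metric graph theory and geometry: a survey*, Contemporary Mathematics **453** (2008), 49–86.

[8] L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès, *ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians*, arXiv:2206.03587, 2022.

[9] A. W. M. Dress, *Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups*, Advances in Mathematics **53** (1984), 321–402.

[10] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM Journal on Control and Optimization **17** (1979), 745–752.
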